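# Fair k-Centers with Asymmetric Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair k-centers problem, a data set is summarized by $k$ of its own points, with a prescribed number taken from each of $m$ demographic groups. For symmetric distances, Jones, Nguyễn and Nguyen gave a linear-time 3-approximation, so the number of groups does not affect the guarantee. This paper shows that this independence is a consequence of symmetry, and determines what replaces it, up to a factor $\log\log m$. For distances that satisfy only the directed triangle inequality, we give an $O(\log m+\log^* k)$-approximation that meets every quota exactly and runs in time nearly linear in the number of points. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $(1-\varepsilon)\log m/\log\log m$. Without quotas a factor $O(\log^* k)$ is known, so fairness makes the asymmetric problem far harder. When the two directions of every distance differ by at most a constant factor $\kappa$, we show that the best polynomial-time factor is exactly $\kappa+2$, unless P = NP.

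## 1. Introduction

A summary of a large data set often stands in for the data when decisions are made, so a group missing from the summary can be overlooked altogether. The fair k-centers problem guards against this by reserving a number of places for each demographic group. Subject to these quotas, it asks that every point be close to some representative.

Algorithms for this problem assume that $u$ represents $v$ exactly as well as $v$ represents $u$. Many natural measures do not behave this way. If documents are sets of topics, the cost of representing $v$ by $u$ may be $|v\setminus u|$, the number of topics lost. A survey then represents a specialized article well, while the converse fails. Travel times on a road network are asymmetric too. Both measures still satisfy the directed triangle inequality. Under that assumption alone, the k-centers problem without quotas has an $O(\log^* k)$-approximation (Archer, 2001).

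For symmetric distances, the first linear-time fair algorithm had a factor exponential in the number of groups $m$ (Kleindessner et al., 2019). Jones et al. (2020) then removed the dependence on $m$ entirely: they solve the problem without quotas and repair the solution with a maximum matching. This suggests that quotas might always be cheap to add to a k-centers algorithm. We show that this fails without symmetry, and that the correct dependence on $m$ is essentially logarithmic. There are three results.

- **An algorithm.** Asymmetric fair k-centers has a deterministic polynomial-time $O(\log m+\log^* k)$-approximation. A randomized version runs in time $O(nk\log^3 n)+k^{O(1)}$ on $n$ points (Theorem 5.10). Under an arbitrary matroid constraint the factor is $O(\log k)$ (Theorem 5.11).
- **A nearly matching lower bound.** Under the Exponential Time Hypothesis (ETH), a factor $(1-\varepsilon)\log m/\log\log m$ is impossible in polynomial time, even when every quota is one (Theorem 6.2). The term $\log^* k$ is already necessary for one group (Chuzhoy et al., 2005).
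- **An exact threshold for bounded asymmetry.** If $d(u,v)\le\kappa\, d(v,u)$ for all pairs and $\kappa$ is a constant, the matching method gives a factor $\kappa+2$, and any smaller factor is NP-hard (Theorems 4.1 and 6.2).

The algorithm rests on a dichotomy. Follow the distances backwards from any point for $O(L)$ steps. Either we meet a point whose surroundings are nearly symmetric, where the matching method works, or we pass $L$ different optimal centers. In the second case the point is covered so many times over that rounding is unlikely to miss it.

## 2. The Problem

We are given a set $S$ of $n$ points and a function $d:S\times S\to\mathbb R_{\ge0}$ such that

$$d(u,u)=0,\qquad d(u,w)\le d(u,v)+d(v,w)$$

for all $u,v,w$. The value $d(c,s)$ is the cost of representing $s$ by $c$. For $C\subseteq S$, let $d(C,s)=\min_{c\in C}d(c,s)$, with $d(\emptyset,s)=\infty$. The instance has *asymmetry at most $\kappa$* if $d(u,v)\le\kappa\, d(v,u)$ for all $u,v$.

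The set $S$ is partitioned into groups $S_1,\dots,S_m$. Group $f$ has an integer quota $0\le k_f\le|S_f|$, and $k=\sum_f k_f\ge1$. A set $C$ is *fair* if $|C\cap S_f|=k_f$ for every $f$. The optimal radius is

$$r^*=\min_{C\text{ fair}}\ \max_{s\in S}\ d(C,s).$$

Adding centers never increases the radius, so it is enough to find a set that exceeds no quota. Groups with quota zero can be merged, so we assume $m\le k+1$.

The algorithms work with a guess $r$ for $r^*$. Define the incoming ball

$$B(v,j)=\{u\in S: d(u,v)\le jr\}.$$

A set *$j$-covers* $v$ if it meets $B(v,j)$, and it $j$-covers a set if it $j$-covers each member. We fix an optimal solution $O$. When $r\ge r^*$, we also fix a center $o(v)\in O\cap B(v,1)$ for every $v$.

For a vector $y$ we write $y(U)=\sum_{u\in U}y_u$. The function $\log$ is binary, and the iterated logarithm $\log^*$ is taken to be at least 1. Distance evaluations and arithmetic operations take unit time.

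## 3. Related Works

For symmetric distances, Chen et al. (2016) gave a 3-approximation under any matroid constraint. Kleindessner et al. (2019) obtained a factor $3\cdot2^{m-1}-1$ for quotas in time linear in $n$, and Jones et al. (2020) obtained a factor 3 in time $O(nk)$. Thejaswi (2026) showed that 3 is optimal even with one center per group, building on a theorem of Chuzhoy et al. (2005). The case $\kappa=1$ of Theorem 6.2(a) recovers that result.

For asymmetric distances without quotas, Panigrahy & Vishwanathan (1998) achieved a factor $O(\log^* n)$, and Archer (2001) improved it to $O(\log^* k)$. Chuzhoy et al. (2005) proved that a factor $\log^* n-O(1)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. Gørtz & Wirth (2006) extended the $O(\log^* n)$ bound to a single budget on weighted centers. They also showed that nearby variants, including asymmetric k-supplier, admit no approximation at all unless P = NP. We know of no earlier guarantee for asymmetric distances with general quotas or a matroid constraint, and of no lower bound beyond the iterated logarithm.

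Several of our tools come from these and other works.

- The fair shift is from (Jones et al., 2020), and the disjoint balls behind it appear in (Chen et al., 2016).
- Our closed points are a long-range version of the center-capturing vertices of (Panigrahy & Vishwanathan, 1998).
- Repeatedly covering the previous cover is due to (Panigrahy & Vishwanathan, 1998), and is used with weights in (Gørtz & Wirth, 2006). Covering the fractional centers in place of the data is due to (Archer, 2001).
- We use multiplicative weights (Arora et al., 2012), pipage rounding on a bipartite graph (Ageev & Sviridenko, 2004; Gandhi et al., 2006), and successive sampling in the style of (Mettu & Plaxton, 2004).

The new ingredients are the dichotomy of Lemma 5.1, the combination of group weights and reserved places that makes the loss logarithmic in $m$, and the reduction of Section 6. That reduction is layered, like the one in (Chuzhoy et al., 2005), but it starts from plain 3-SAT and needs no PCP theorem.

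## 4. The $(\kappa+2)$-Approximation Algorithm for Bounded Asymmetry

We first review the matching method and locate its one use of symmetry.

A *fair shift* of a set $Z\subseteq S$ assigns to each $z\in Z$ a group $g(z)$ that meets $B(z,1)$, so that $|g^{-1}(f)|\le k_f$ for every $f$. To *apply* the shift is to open one point of $S_{g(z)}\cap B(z,1)$ for each $z$. A fair shift is a matching of $Z$ into $k$ slots, $k_f$ of which belong to group $f$. A maximum matching therefore finds one whenever one exists.

Suppose that $r\ge r^*$ and that the balls $B(z,1)$, $z\in Z$, are pairwise disjoint. Then the centers $o(z)$ are distinct, and their groups form a fair shift. The argument of (Chen et al., 2016; Jones et al., 2020) now gives the following.

**Theorem 4.1.** *Fair k-centers with asymmetry at most $\kappa$ has a polynomial-time $(\kappa+2)$-approximation.*

*Proof.* Try every distance as $r$ and keep the best result. For each $r$, take a maximal set $Z$ with pairwise disjoint balls $B(z,1)$, and apply a fair shift if there is one. For $r=r^*$ there is one.

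By maximality, each $s\in S$ has some $z\in Z$ and some $u\in B(s,1)\cap B(z,1)$. If $c$ is the center opened for $z$, then

$$d(c,s)\le d(c,z)+d(z,u)+d(u,s)\le r+\kappa r+r.\qquad\square$$

The bound on $d(z,u)$ is the only step that reverses a distance. In general $z$ may be arbitrarily far from $u$, and then the center opened for $z$ is of no use to $s$.

## 5. The $O(\log m+\log^* k)$-Approximation Algorithm for Arbitrary Asymmetry

Set

$$L=\lceil 8\ln(40m)\rceil .$$

Besides $r$, the algorithm receives a set $P\subseteq S$ that 1-covers $S$. Its only purpose is speed, and on a first reading one may take $P=S$.

A point $p\in P$ is *closed* if

$$d(p,q)\le4Lr\quad\text{for every }q\in P\cap B(p,2).$$

Let $Z$ be a maximal set of closed points whose balls $B(z,1)$ are pairwise disjoint. We use the following terms relative to $Z$.

- A point $p\in P$ is *deep* if $d(Z,p)>(8L+2)r$.
- A point $v\in S$ is *remote* if $d(Z,v)>(8L+3)r$. The set of all other points is $S_{\rm near}$.
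- A set $X\subseteq S$ is *compatible* if $Z$ has a fair shift $g$ with $|g^{-1}(f)|+|X\cap S_f|\le k_f$ for every $f$.

Any fair shift of $Z$ takes care of $S_{\rm near}$. The remote points must be served from the places it leaves over.

> **Algorithm 1** Outline of the algorithm for one guess of the radius
>
> **Input:** an instance, a radius $r$, and a set $P$ that 1-covers $S$
> **Output:** a fair set, or "reject"
>
> 1. Compute $Z$. Reject if it has no fair shift.
> 2. Compute an average $y$ of compatible sets that covers each deep point many times. Reject if this fails (Lemma 5.3).
> 3. Replace the remote points by a set $A$ of small weight (Lemma 5.5).
> 4. Round $y/2$ to a set $X$ and a fair shift of $Z$, holding some places in reserve (Lemma 5.6).
> 5. Apply the shift and open $X$. Use the reserved places for the points of $A$ that $X$ misses. Fill any remaining places arbitrarily.

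### 5.1. The Main Steps: Approximation Analysis

We begin with the dichotomy.

**Lemma 5.1.** *Let $r\ge r^*$. For every $v\in S$, the ball $B(v,4L)$ contains either a closed point or at least $L$ points of $O$.*

*Proof.* Form a directed graph $H$ on $O$, with an arc from $o$ to $o'$ whenever $d(o,o')\le4r$. Let $R$ be the set of centers that have a path to $o(v)$ in $H$, including $o(v)$ itself.

Suppose $|R|\ge L$. The first $L$ centers found by a backward breadth-first search from $o(v)$ each reach $o(v)$ in at most $L-1$ arcs. Their distance to $v$ is at most $4(L-1)r+r$, so they lie in $B(v,4L)$.

Suppose instead that $|R|\le L-1$. Let $K$ be a strongly connected component of $H[R]$ that no arc of $H[R]$ enters. No arc enters $R$ from outside, so no arc of $H$ enters $K$. Choose $o\in K$ and $p\in P\cap B(o,1)$. A simple path in $H[R]$ has at most $L-2$ arcs, so

$$d(p,v)\le d(p,o)+d(o,o(v))+d(o(v),v)\le r+4(L-2)r+r\le4Lr.$$

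It remains to show that $p$ is closed. Let $q\in P\cap B(p,2)$. Then

$$d(o(q),o)\le d(o(q),q)+d(q,p)+d(p,o)\le4r.$$

Since no arc enters $K$, we have $o(q)\in K$. Hence $H[K]$ also has a path from $o$ to $o(q)$, and

$$d(p,q)\le d(p,o)+d(o,o(q))+d(o(q),q)\le r+4(L-2)r+r\le4Lr.\qquad\square$$

Next we show that the optimal centers needed for $Z$ play no part in covering the deep points.

**Lemma 5.2.** *Let $r\ge r^*$ and $O'=O\setminus\{o(z):z\in Z\}$. Then $O'$ is compatible, and every deep point $p$ satisfies*

$$|O'\cap B(p,1)|\ge1\quad\text{and}\quad|O'\cap B(p,4L)|\ge L.$$

*Proof.* The centers $o(z)$ are distinct. Their groups form a fair shift that leaves exactly enough room for $O'$, so $O'$ is compatible.

Let $z\in Z$ and $u\in B(z,1)$. Some $q\in P$ lies in $B(u,1)$, and therefore in $B(z,2)$. Since $z$ is closed,

$$d(z,u)\le d(z,q)+d(q,u)\le(4L+1)r.\tag{1}$$

If $p'$ is any closed point, then $B(p',1)$ meets some $B(z,1)$ by the maximality of $Z$. So (1) gives $d(Z,p')\le(4L+2)r$.

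Now let $p$ be deep. If $B(p,4L)$ contained a closed point, we would have $d(Z,p)\le(8L+2)r$. It therefore contains none, and by Lemma 5.1 it contains $L$ points of $O$. If it contained some $o(z)$, then (1) would give $d(Z,p)\le(8L+1)r$. So all points of $O$ in this ball, including $o(p)$, belong to $O'$. $\square$

We do not know $O'$, but we can imitate it fractionally.

**Lemma 5.3.** *Let $r\ge r^*$. In polynomial time we can find $T=O(\log(2|P|))$ compatible sets whose average indicator vector $y$ satisfies*

$$y(B(p,1))\ge\tfrac14\quad\text{and}\quad y(B(p,4L))\ge\tfrac L4\qquad\text{for every deep }p.\tag{2}$$

*Proof.* If no point is deep, take the empty set. Assume from now on that some point is deep.

The compatible sets are the independent sets of a matroid. To see this, take the transversal matroid on the disjoint union of $Z$ and $S$, in which $z\in Z$ may use a slot of any group meeting $B(z,1)$, and $u\in S$ may use a slot of its own group. The set $Z$ is independent, and contracting it leaves exactly the compatible sets.

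Each deep $p$ gives two demands, $(B(p,1),1)$ and $(B(p,4L),L)$. List all demands as $(B_j,\ell_j)$ for $j=1,\dots,J$, and put

$$h_j(X)=\min\{1,\ |X\cap B_j|/\ell_j\}.$$

Each $h_j$ is monotone and submodular, and $h_j(O')=1$ by Lemma 5.2. We use the theorem of Fisher et al. (1978): for a monotone submodular function that vanishes on the empty set, the greedy algorithm attains at least half of the maximum over the independent sets of a matroid.

Start with weights $\omega_j=1$, and run $T=\lceil7\log J\rceil$ rounds. In round $t$, the greedy algorithm finds a compatible $X_t$ with

$$\sum_j\omega_jh_j(X_t)\ge\tfrac12\sum_j\omega_j .$$

Then multiply each $\omega_j$ by $1-h_j(X_t)/2$. Each round multiplies the total weight by at most $3/4$. Since $1-h/2\ge2^{-h}$ on $[0,1]$, at the end we have

$$2^{-\sum_th_j(X_t)}\le\omega_j\le J(3/4)^T.$$

Therefore

$$\frac{y(B_j)}{\ell_j}\ge\frac1T\sum_th_j(X_t)\ge\log\frac43-\frac17>\frac14.\qquad\square$$

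Step 2 runs this procedure and rejects if (2) fails. The remaining lemmas of this subsection assume only that the algorithm has not rejected.

If $v$ is remote, then any $p\in P\cap B(v,1)$ is deep. So (2) implies

$$y(B(v,2))\ge\tfrac14\quad\text{and}\quad y(B(v,4L+1))\ge\tfrac L4\qquad\text{for every remote }v.\tag{3}$$

A random rounding of $y$ would miss each remote point with probability $e^{-\Omega(L)}$. This is too large for a union bound over all points. Instead, we will open the missed points as centers themselves, and we need a weight that measures the cost of doing so.

Let $Y$ be the support of $y$, and define

$$b_f=y(S_f),\qquad w(u)=1/b_f\quad\text{for }u\in Y\cap S_f.$$

Then $y(S)\le k$ and $\sum_{u\in Y}w(u)y_u\le m$.

**Lemma 5.4.** *Let $U\subseteq Y$ be a set of remote points with penalties $a(v)\ge0$, and let $\lambda$ be a positive integer. In time polynomial in $|Y|$ we can find $R\subseteq Y$ such that the set $U'$ of points of $U$ not 2-covered by $R$ satisfies*

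$$w(R)+a(U')\le4\lambda m+e^{-\lambda}a(U).$$

*Proof.* Put each $u\in Y$ into $R$ independently with probability $\pi_u=\min\{1,4\lambda y_u\}$. The expectation of the left side is

$$\sum_{u\in Y}w(u)\pi_u+\sum_{v\in U}a(v)\prod_{u\in Y\cap B(v,2)}(1-\pi_u).$$

The first sum is at most $4\lambda m$. By (3), each product is at most $e^{-\lambda}$. The expression is affine in each $\pi_u$, so we can set these values to 0 or 1, one at a time, without increasing it. $\square$

**Lemma 5.5.** *In time polynomial in $k$ and $|Y|$ we can find a set $A\subseteq Y$ of remote points such that $w(A)\le20m$ and $A\cup S_{\rm near}$ $j$-covers $S$, where $j=O(\log^* k)$.*

*Proof.* Let $\lambda_0=\lceil\ln(16k)\rceil$. Apply Lemma 5.4 to all remote points of $Y$, with $\lambda=\lambda_0$ and $a(v)=32\lambda_0m\,y_v$. Since $y(S)\le k$,

$$w(R)+32\lambda_0m\,y(U')\le6\lambda_0m.$$

Thus $w(R)\le6\lambda_0m$ and $y(U')<1/4$.

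By (3), each remote $s$ has a point of $Y\setminus U'$ in $B(s,2)$. That point lies in $S_{\rm near}$ or is 2-covered by $R$. So with $A=R\setminus S_{\rm near}$, the set $A\cup S_{\rm near}$ 4-covers $S$.

While $c=w(A)/m$ exceeds 20, apply Lemma 5.4 with $U=A$, $a=w$ and $\lambda=\lceil\ln c\rceil$, and replace $A$ by $(R\cup U')\setminus S_{\rm near}$. The new $A$, together with $S_{\rm near}$, 2-covers the old one. So $j$ grows by at most 2, and the new value of $c$ is at most

$$4\lambda+1\le4\ln c+5.$$

Above an absolute constant, two applications of this map take $c$ below $\log c$. For every $c>20$, one application lowers $c$ by at least 3. Since $c\le6\lambda_0$ at the start, there are $O(\log^* k)$ iterations. $\square$

We now round $y$ together with the shift of $Z$. Using only half of $y$ leaves $\lfloor b_f/2\rfloor$ places of group $f$ in reserve.

**Lemma 5.6.** *In time polynomial in $k$ and $T$ we can find a fair shift $g$ of $Z$ and a set $X\subseteq Y$ with the following property. If $A_0$ is the set of points of $A$ not $(4L+1)$-covered by $X$, then*

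$$|g^{-1}(f)|+|X\cap S_f|+|A_0\cap S_f|\le k_f\quad\text{for every }f.$$

*Proof.* For each of the $T$ compatible sets, fix a shift that witnesses its compatibility. Let $x_{zf}$ be the fraction of these shifts that send $z$ to $f$. Averaging gives

$$\sum_fx_{zf}=1,\qquad\sum_zx_{zf}+b_f\le k_f.$$

Build a bipartite multigraph. Its left side consists of $Z$ and one extra vertex $\star$, and its right side consists of the groups. Whenever $x_{zf}>0$, join $z$ to $f$ by an edge of value $x_{zf}$. For each $u\in Y$, join $\star$ to the group of $u$ by an edge of value $\xi_u=y_u/2$.

Call the sum of the values at a vertex its *load*. Each $z$ has load 1, and each group $f$ has load at most the integer $k_f-\lfloor b_f/2\rfloor$. Define

$$\Phi=\sum_{v\in A}w(v)\prod_{u\in Y\cap B(v,4L+1)}(1-\xi_u).$$

By (3) and the choice of $L$, initially $\Phi\le20m\,e^{-L/8}\le1/2$.

We make the values integral while preserving the load conditions and never increasing $\Phi$. Consider the edges with values strictly between 0 and 1. If they contain a cycle, choose a simple one, counting two parallel edges as a cycle. Otherwise they form a forest, and we choose a path between two leaves. Add $\epsilon$ and $-\epsilon$ alternately along the chosen edges, where $\epsilon$ ranges over the largest interval that keeps all values in $[0,1]$.

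Only an endpoint of a path changes its load. An endpoint has exactly one fractional edge, so its load is not an integer and cannot rise above its ceiling. It is therefore not in $Z$, and if it is a group, its integer upper bound continues to hold.

At most two chosen edges meet $\star$, and if there are two, they change in opposite directions. Each product in $\Phi$ is therefore either affine in $\epsilon$ or a nonnegative multiple of

$$(1-\xi_u-\epsilon)(1-\xi_{u'}+\epsilon).$$

So $\Phi$ is concave in $\epsilon$, and moving to one of the two ends of the interval does not increase it. That move makes another edge integral. Since $|Y|\le kT$, the process ends after polynomially many moves.

At the end, the edges of value 1 define a shift $g$ and a set $X$ with

$$|g^{-1}(f)|+|X\cap S_f|\le k_f-\lfloor b_f/2\rfloor.$$

Moreover $w(A_0)=\Phi\le1/2$. Every point of $A_0\cap S_f$ has weight $1/b_f$, so there are at most $\lfloor b_f/2\rfloor$ of them. $\square$

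Together these lemmas give the guarantee for one guess.

**Theorem 5.7.** *Algorithm 1 does not reject when $r\ge r^*$. Whenever it does not reject, it returns a fair set of radius $O(\log m+\log^* k)\cdot r$.*

*Proof.* The first claim follows from Lemmas 5.2 and 5.3.

By Lemma 5.6, the shifted centers, $X$ and $A_0$ together exceed no quota, so step 5 completes them to a fair set $C$. The shifted centers $(8L+4)$-cover $S_{\rm near}$, and $X\cup A_0$ $(4L+1)$-covers $A$. With $j$ as in Lemma 5.5, the triangle inequality gives

$$d(C,s)\le(8L+4+j)r\quad\text{for every }s\in S.\qquad\square$$

### 5.2. The Implementation: Runtime Analysis

We first bound the cost of one guess in terms of $|P|$.

**Lemma 5.8.** *For $n\ge2$, Algorithm 1 can be run in time $O(n(|P|+k)\log n)+(k\log n)^{O(1)}$.*

*Proof.* Evaluating the distances between $S$ and $P$ in both directions takes time $O(n|P|)$. In the same time we obtain the demand balls, the closed points, $Z$, and the deep and remote points. We may reject at once if $|Z|>k$. Every matching computation then takes time $k^{O(1)}$.

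Consider one greedy run in Lemma 5.3. The gain of a point $u\notin X$ is the sum of $\omega_j/\ell_j$ over the unsatisfied demands with $u\in B_j$. Each demand becomes satisfied at most once, so all gains can be maintained in total time $O(n|P|)$.

There are at most $k$ greedy steps. Whether a point can be added depends only on its group, so each step needs at most $m$ matchings and one scan of $S$. There are $T=O(\log n)$ greedy runs.

Steps 3 and 4 involve only $Z$, the groups, and the at most $kT$ points of $Y$. Step 5 takes time $O(nk)$. $\square$

A small set $P$ can be found without reading all $n^2$ distances.

**Lemma 5.9.** *For $n\ge2$, in time $O(nk\log^3n)$ we can find a set $P$ of $O(k\log n)$ points such that $\max_sd(P,s)\le r^*$ with probability at least $1-1/n$.*

*Proof.* Start with $U=S$ and $P=\emptyset$. Run $\lfloor\log n\rfloor+1$ rounds, stopping early if $U$ becomes empty.

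In a round, draw $\sigma=\lceil24k\ln n\rceil$ independent uniform samples from $U$. The candidate thresholds are the distances from points of $S$ to the samples. For a threshold $\tau$, greedily choose $2k$ points, each covering as many remaining samples as possible within distance $\tau$. Call $\tau$ *good* if these points cover at least a $0.86$ fraction of the samples. This test takes time $O(n\sigma)$.

Let $\tau^*$ be the largest candidate that is at most $r^*$. It exists because 0 is a candidate. For $\tau\ge\tau^*$, the $k$ points of $O$ cover all samples, so the greedy choice leaves at most a fraction $(1-1/k)^{2k}\le e^{-2}<0.14$. All such $\tau$ are therefore good.

Binary search finds a good candidate $\tau$ that is the smallest candidate or has a predecessor that is not good. Hence $\tau\le r^*$. Add its greedy points to $P$, and delete from $U$ all points that they cover within distance $\tau$.

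Fix any $2k$-tuple of points and any threshold that together cover less than half of $U$. By Hoeffding's inequality, they cover a $0.86$ fraction of the samples with probability at most $e^{-2(0.36)^2\sigma}\le n^{-6k}$. There are at most $n^{2k+2}$ pairs of a tuple and a distance. So a round fails to halve $U$ with probability at most $n^{-2}$.

With probability at least $1-1/n$ no round fails, and $U$ ends empty. Each round takes time $O(n\sigma\log n)$, which gives the stated total. $\square$

**Theorem 5.10.** *Asymmetric fair k-centers has a deterministic polynomial-time $O(\log m+\log^* k)$-approximation. It also has a randomized algorithm that runs in time $O(nk\log^3n)+k^{O(1)}$, always returns a fair set, and achieves this factor with probability at least $1-1/n$.*

*Proof.* Take $P=S$ for the deterministic algorithm, and take $P$ from Lemma 5.9 for the randomized one. Let $\rho=\max_sd(P,s)$, and use the candidate radii

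$$\{\rho+d(u,p):u\in S,\ p\in P\}.$$

At each of these radii, $P$ 1-covers $S$. One candidate is $r_0=\rho+\max_{p\in P}d(O,p)$, and the triangle inequality gives $r^*\le r_0\le\rho+r^*$.

By Theorem 5.7, no candidate at least $r_0$ is rejected. Binary search therefore finds an accepted radius $r\le r_0$ with $O(\log n)$ calls to Algorithm 1. If $\rho\le r^*$, then $r\le2r^*$, and Theorem 5.7 gives the approximation factor.

The running times follow from Lemmas 5.8 and 5.9, since $(k\log n)^{O(1)}\le k^{O(1)}+O(n)$. $\square$

### 5.3. Beyond Quotas: Matroid Constraints

In the matroid center problem of (Chen et al., 2016), the centers must be independent in a matroid on $S$, given by an independence oracle.

**Theorem 5.11.** *For matroids of rank $k\ge2$, asymmetric matroid center has a randomized polynomial-time $O(\log k)$-approximation.*

*Proof.* Try every distance as $r$, keep the best result, and consider $r=r^*$. Take $P=S$ and $L=\lceil4\ln(40k)\rceil$.

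Call $X$ compatible if the balls $B(z,1)$ for $z\in Z$, together with the singletons $\{u\}$ for $u\in X$, have an independent system of distinct representatives. The subfamilies of a set family that have such a system form a matroid, the induced matroid (see Oxley, 2011). Contracting $Z$ shows that the compatible sets form a matroid, and matroid intersection tests compatibility. Lemmas 5.1–5.3 now hold with the same proofs.

Apply Lemma 5.5 with all points treated as one group. Its proof uses only (3), $y(S)\le k$ and the definition of $w$. It gives $|A|\le20\,y(S)\le20k$.

Given a convex combination $y$ of independent sets of a matroid, swap rounding produces in polynomial time a random independent set $X$ such that $\Pr[X\cap B=\emptyset]\le\prod_{u\in B}(1-y_u)$ for every set $B$ (Chekuri et al., 2010). Apply this to the matroid of compatible sets. By (3), $X$ fails to $(4L+1)$-cover $A$ with probability at most $20k\,e^{-L/4}\le1/2$.

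Return $X$ together with the representatives for $Z$. When $X$ covers $A$, the radius is $O(L+\log^* k)\cdot r$, as in Theorem 5.7. Repetition makes the failure probability exponentially small. $\square$

## 6. Hardness of Approximation

The reduction places a fresh copy of a formula below each clause of the previous copy. Each copy has its own groups, so a solution cannot move centers from one copy to another.

**Lemma 6.1.** *Let $\varphi$ be a 3-CNF formula with $N$ variables and $M$ clauses. Let $\kappa\ge1$ be rational, and put $t=\lceil\kappa\rceil+1$. There is an instance with asymmetry at most $\kappa$, all quotas equal to one, and*

$$m=1+N\sum_{j<t}M^j,\qquad n=1+M^t+2N\sum_{j<t}M^j,$$

*such that $r^*\le1$ if $\varphi$ is satisfiable and $r^*=\kappa+2$ otherwise. It can be built in time polynomial in its size.*

*Proof.* **Points and groups.** For each sequence $\alpha$ of fewer than $t$ clauses, create a *copy* consisting of one point $(\alpha,\ell)$ for each of the $2N$ literals $\ell$. For each variable $x$, the points $(\alpha,x)$ and $(\alpha,\neg x)$ form a group. For each sequence of exactly $t$ clauses, create a single point, called a *leaf*. The last group consists of all leaves and one extra point $a$.

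**Distances.** We use the following arcs.

- In the copy for the empty sequence, the two literals of each variable are joined in both directions by *forward* arcs of length 1.
- For each copy $\alpha$, clause $Q$ and literal $\ell\in Q$, there is a *forward* arc of length 1 from $(\alpha,\ell)$ to every point created for the sequence $\alpha Q$.
- Each arc of the second kind has a reverse *backward* arc of length $\kappa$.

The point $a$ has no arcs. Let $d(u,v)$ be the minimum of $\kappa+2$ and the length of a shortest path from $u$ to $v$. Truncation preserves the directed triangle inequality. Every arc has a reverse arc at most $\kappa$ times as long, so the asymmetry is at most $\kappa$.

**If $\varphi$ is satisfiable.** Open $a$, and in every copy open the true literals of a satisfying assignment. This set is fair. An unopened point of the first copy is at distance 1 from its opposite literal. Every point created for $\alpha Q$ is at distance 1 from a true literal of $Q$ in copy $\alpha$. So $r^*\le1$.

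**If $\varphi$ is unsatisfiable.** Let $C$ be fair. If $a\notin C$, then $d(C,a)=\kappa+2$. Assume therefore that $a\in C$, so that $C$ contains no leaf.

In each copy, $C$ specifies a truth assignment, and that assignment falsifies some clause. Start from the empty sequence $\alpha_0$. For $j=0,\dots,t-1$, choose a clause $Q_j$ falsified in copy $\alpha_j$, and put

$$F_j=\{(\alpha_j,\ell):\ell\in Q_j\},\qquad\alpha_{j+1}=\alpha_jQ_j.$$

Let $v$ be the leaf for $\alpha_t$, and let $F_t=\{v\}$. No $F_j$ contains a center. For $j\ge1$, every forward arc into $F_j$ starts in $F_{j-1}$.

Consider a path from a center to $v$. If it uses only forward arcs, then read from its end it visits $F_t,F_{t-1},\dots,F_0$ before it can reach a center. Its length is at least $t+1\ge\kappa+2$.

Suppose instead that it uses a backward arc. No backward arc enters a leaf, so its last arc is a forward arc from $F_{t-1}$. Every backward arc into $F_{t-1}$ starts at a leaf, and no leaf is a center. The path therefore has at least three arcs. One has length $\kappa$ and the others have length at least 1, so its length is again at least $\kappa+2$.

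Hence $d(C,v)=\kappa+2$. No distance is larger, so $r^*=\kappa+2$. $\square$

We use ETH in the following form, which follows from the sparsification lemma (Impagliazzo et al., 2001): there is a constant $\delta_0>0$ such that 3-SAT with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$.

**Theorem 6.2.** *Fix $0<\varepsilon<1$. The following hold even when every quota is one.*

*(a) For every fixed rational $\kappa\ge1$, it is NP-hard to approximate fair k-centers with asymmetry at most $\kappa$ within a factor $\kappa+2-\varepsilon$.*

*(b) Under ETH, asymmetric fair k-centers has no polynomial-time algorithm whose factor is at most $(1-\varepsilon)\log m/\log\log m$ for all large $m$.*

*(c) Unless NP has quasi-polynomial-time algorithms, the same holds for the factor $(\log m)^{1-\varepsilon}$.*

*Proof.* On the instances of Lemma 6.1, any factor below $\kappa+2$ decides whether $\varphi$ is satisfiable. For fixed $\kappa$ these instances have polynomial size, which proves (a).

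For the other parts, take an integer $t\ge2$ and $\kappa=t-1$, so that the gap is $t+1$. We may assume $1\le N\le3M$. For large $M$,

$$M^{t-1}\le m\le n\le M^{t+1}.$$

For (b), fix $\delta>0$ and let $t=\lfloor\delta M/\log M\rfloor$. As $M$ grows, $\log m=(1+o(1))\,t\log M$ and $\log\log m=(1+o(1))\log M$. So for large $M$,

$$(1-\varepsilon)\frac{\log m}{\log\log m}<t.$$

The supposed algorithm would then decide $\varphi$ in time $n^{O(1)}=2^{O(\delta M)}$, where the constant in the exponent does not depend on $\delta$. A small enough $\delta$ contradicts ETH.

For (c), let $t=\lceil(\log M)^c\rceil$ for a constant $c>1/\varepsilon$. Then $n$ is quasi-polynomial in $M$, and

$$(\log m)^{1-\varepsilon}=O\big((\log M)^{(c+1)(1-\varepsilon)}\big)=o(t).\qquad\square$$

In parts (b) and (c) we have $\log^* n=o(t)$. Both bounds therefore remain true if an additive $O(\log^* n)$ is allowed in the factor.

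## 7. Conclusion

For symmetric distances, quotas raise the best approximation factor for k-centers from 2 to 3, however many groups there are. The matching method behind that result remains exactly optimal at every constant level of asymmetry, with factor $\kappa+2$. With unrestricted asymmetry, the number of groups matters. A factor $O(\log m+\log^* k)$ is achievable in time nearly linear in $n$, and under ETH the dependence on $m$ cannot be reduced below $\log m/\log\log m$.

A gap of $\log\log m$ between these two bounds remains open. We have not optimized the constants in the algorithm or tested it on data, and for mildly asymmetric distances Theorem 4.1 gives the better guarantee.
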